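# Dimension-free Asymmetric Embeddings into $l_\infty$ Almost Characterize Euclidean Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Indyk showed that $l_2$ has *asymmetric* randomized embeddings into $l_\infty$. A fixed distance is contracted with probability at most $1/N_1$, and expanded by more than $D=1+\epsilon$ with probability at most $1/N_2$. The target dimension is polynomial in $N_2+\log N_1$ and independent of the source dimension. We determine how close to Euclidean a norm must be if it has such embeddings for all $N_1,N_2$.

Our first result is that it need not be equivalent to a Euclidean norm. For every $D_0\ge1$ we construct an Orlicz norm with linear embeddings of this kind for every $D>D_0$, whose $d$-dimensional coordinate subspaces have Euclidean distortion $\Omega(\sqrt{\log^* d}\cdot D_0^{(\log^* d)/2})$.

Our second result is a matching bound. If a norm has such embeddings with distortion $D$, linear or not, then all its $d$-dimensional subspaces have Euclidean distortion $O(D^{(\log^* d)/2})$.

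## 1 Introduction

An embedding into $l_\infty^m$ lets a normed space use the algorithms available for $l_\infty$, such as the near neighbor data structure of [Ind98]. Every $d$-dimensional norm has such an embedding with constant distortion, but $m$ must be exponential in $d$ already for $l_2^d$. Indyk [Ind03] removed this dependence for $l_2$ by letting the embedding fail with some probability, and by treating the two kinds of failure differently.

Call a random map $f$ from a normed space $X$ into $l_\infty^m$ a *$(D,N_1,N_2)$-embedding* if for all $x,y\in X$:

- $\Pr[\,|f(x)-f(y)|_\infty<\|x-y\|\,]\le 1/N_1$
- $\Pr[\,|f(x)-f(y)|_\infty>D\|x-y\|\,]\le 1/N_2$

We say that $X$ is *$D$-embeddable* (with exponent $K$) if for all $N_1,N_2\ge2$ it has a $(D,N_1,N_2)$-embedding with
$$m\le (N_2+\ln N_1)^K .$$
The theorem of [Ind03] says that $l_2$ is $(1+\epsilon)$-embeddable for every $\epsilon>0$. That paper also asks whether other norms have similar embeddings.

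In this paper we study the converse question: *how much Euclidean geometry does this theorem force?* For a finite-dimensional normed space $F$, let $c_2(F)$ be the least distortion of a linear embedding of $F$ into $l_2$. We ask how fast $c_2(F)$ can grow with $d=\dim F$, when $F$ ranges over subspaces of a $D$-embeddable space.

Our first result (Theorem 3.1) is that it can be unbounded. For every $D_0\ge1$ we construct a space that is $D$-embeddable, by linear maps, for every $D>D_0$, and has $d$-dimensional subspaces with
$$c_2(F)=\Omega\big(\sqrt{\log^* d}\cdot D_0^{(\log^* d)/2}\big).$$
For $D_0=1$ this norm is not equivalent to a Euclidean one, and yet it is $(1+\epsilon)$-embeddable for every $\epsilon>0$.

Our second result (Theorem 4.1) is that every $d$-dimensional subspace of a $D$-embeddable space satisfies
$$c_2(F)=O\big(D^{(\log^* d)/2}\big),$$
with a constant depending only on $D$ and $K$. The embeddings need not be linear or continuous. Thus, for $D>1$, growth $b^{\log^* d}$ is possible for every $b<\sqrt D$ and impossible for every $b>\sqrt D$.

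Section 5 treats two relaxations. We exclude $l_p^d$ for $p\notin\{2,\infty\}$ even when $m$ may also depend polynomially on $d$. For linear maps, we show that the bound $2^{O(\log^* d)}$ remains true when $N_2$ is fixed at 10.

The closest earlier result, and the model for our question, is due to Johnson and Naor [JN10]. They showed that the Johnson–Lindenstrauss lemma almost characterizes Hilbert space. They consider linear maps of $n$ points into an $O(\log n)$-dimensional subspace of $X$ itself, and their example is the 2-convexified Tsirelson space. Their recursion uses the fact that the target is again nearly Euclidean, which is false for $l_\infty^m$. Andoni, Krauthgamer and Razenshteyn [AKR18] characterized the norms with constant-size sketches. We use their theorem, but their class contains $l_1$ and is much larger than ours. See Table 1.

| Ref | Property of $X$ | Maps | Upper bound on $c_2(F)$ | Example |
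|---|---|---|---|---|
| [JN10] | Johnson–Lindenstrauss lemma | linear | $2^{2^{O(\log^* d)}}$ | $2^{\Omega(\alpha(d))}$ |
| [AKR18] | constant-size sketches | arbitrary | $\sqrt d$ (true of all norms) | $\sqrt d$ |
| here | $D$-embeddable | arbitrary | $O(D^{(\log^* d)/2})$ | $\Omega(D_0^{(\log^* d)/2})$, any $1\le D_0<D$ |

Table 1: Euclidean distortion of $d$-dimensional subspaces. Here $\alpha$ is the inverse Ackermann function.

We also mention that $d$-dimensional $l_p$ and Orlicz norms can be mapped into $l_\infty^d$ by randomly rescaling the coordinates [And09, ANN+17]. There the distortion grows with $N_1$. The Gaussian lower tail estimate behind [Ind03] has been studied for other *target* norms in [PTV22].

**Our techniques.** Let $S_t$ be a sum of $t$ i.i.d. symmetric vectors from the unit ball, divided by $\sqrt t$. In a Euclidean space $E\|S_t\|\le1$. Both results come from locating the range of $t$ in which an embedding into $l_\infty^m$ cannot follow a growth of $E\|S_t\|$. This range runs from $\mathrm{polylog}(m)$ to $\exp(m^{\Theta(1)})$. The norm can gain a factor $D$ across it, and crossing it takes two exponentiations. This explains the exponent $(\log^* d)/2$.

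For the construction, we define the norm by summing contributions of dyadic levels. Low levels are reproduced by large deviations of sums of random signs (cf. [Mon90]). High levels are reproduced by Gaussians on sampled coordinates, in the spirit of [IW05] and of the embeddings of Orlicz spaces by heavy-tailed variables [BD69]. The middle levels are charged to the distortion.

For the upper bound, we linearize the embedding on a few vectors at a time. We do this by averaging, as in Bourgain's discretization theorem (see [GNS12]), with an invariant mean as in [AMM85]. The central limit theorem in $l_\infty^m$ then shows that doubling $t$ increases the embedded length of $S_t$ very little. The error is only additive, so the step can be repeated polynomially many times in $m$. As in [JN10], we finish with Kwapień's theorem.

## 2 Preliminaries

**Notation.** All spaces are real and nonzero. We write $\|\cdot\|$ for the norm of $X$ and $|\cdot|_p$ for the $l_p$ norm. A random map is a family of random vectors $f(x)$ on one probability space. We use $\log^* t$ for the number of applications of $\ln$ needed to bring $t$ down to at most 1. When the target is $l_\infty^m$, we put $L=\ln(3m)$.

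**Normed spaces.** Let $g_i$ be independent $N(0,1)$ variables. The type and cotype constants $T_2(F)$ and $C_2(F)$ are the least numbers such that, for all finite sequences $x_i\in F$,
$$C_2(F)^{-2}\sum\|x_i\|^2\le E\Big\|\sum g_ix_i\Big\|^2\le T_2(F)^2\sum\|x_i\|^2 .$$
We use two published results about finite-dimensional $F$.

- [Kwa72] $c_2(F)\le T_2(F)\,C_2(F)$.
- [AKR18, Theorem 1.2] Suppose that $s$-bit sketches of $x$ and $y$, computed with public coins, distinguish $\|x-y\|\le1$ from $\|x-y\|>R$ with probability $0.9$. Then $F$ embeds linearly into $l_{3/4}$ with distortion $O(sR)$.

**Probability.** We need a standard form of Lindeberg's argument (see e.g. [CCK13]).

CLAIM 1. *Let $U_1,\dots,U_r$ be independent symmetric random vectors in $\Re^m$ with $|U_i|_\infty\le B$. Let $G$ be a centered Gaussian vector with the covariance of $\sum U_i$. Then*
$$\Big|\,E\big|\textstyle\sum U_i\big|_\infty-E|G|_\infty\Big|=O(Br^{1/3}L^2).$$

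*Proof.* The function $\Psi(x)=\beta^{-1}\ln\sum_k(e^{\beta x_k}+e^{-\beta x_k})$ is within $L/\beta$ of $|x|_\infty$. Its third derivative in direction $u$ is at most $8\beta^2|u|_\infty^3$ in absolute value. Replace the $U_i$, one at a time, by independent Gaussians $G_i$ with the same covariances. We have $E|G_i|_\infty^3=O(B^3L^{3/2})$. By Taylor's formula, each replacement changes $E\Psi$ by $O(\beta^2B^3L^{3/2})$. Take $\beta=1/(Br^{1/3})$. ∎

## 3 Embedding of a non-Euclidean norm into $l_\infty$

In this section $D_0\ge1$ is fixed, and constants may depend on it. All vectors are finitely supported real sequences. An even convex function $\Lambda$, vanishing only at 0, defines a norm by the Amemiya formula
$$\|x\|_\Lambda=\inf_{\theta>0}\frac{1+\Lambda(\theta x)}{\theta}.$$

Our norm is defined as follows. Let $\ell(t)=t$ on $[0,1]$ and $\ell(t)=1+\ell(\ln t)$ for $t>1$. This function is continuous and increasing, is within 1 of $\log^* t$, and satisfies $\ell'(t)\le1/(t\ln t)$ for $t>e$. Put
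$$w(t)=(1+\ell(t))D_0^{\ell(t)},\qquad b_0=w(0)=1,\qquad b_j=w(j)-w(j-1)\quad(j\ge1).$$
Since $w(t)=t^{o(1)}$ and $w'(t)=O(w(t)/t)$, we have $b_j=O(j^{-1/2})$.

Let $h(u)=\ln\cosh u$, so that
$$u^2/2-u^4/12\le h(u)\le\min(u^2/2,|u|).\tag{1}$$
Put $h_0(u)=u^2/2$ and $h_j(u)=4^{-j}h(2^ju)$ for $j\ge1$. For $u\ge0$, both $h_j'(u)$ and $h_j(u)$ are nonincreasing in $j$. Finally, let
$$M(u)=\sum_{j\ge0}b_jh_j(u),\qquad\Lambda(x)=\sum_iM(x_i).$$
Let $X$ be the space with the norm $\|\cdot\|=\|\cdot\|_\Lambda$, and let $X_d$ be the span of the first $d$ unit vectors.

THEOREM 3.1. *The space $X$ has the following properties.*

1. *$c_2(X_d)=\Omega\big(\sqrt{\log^* d}\cdot D_0^{(\log^* d)/2}\big)$.*
2. *For every $D>D_0$, the space $X$ is $D$-embeddable by linear maps.*

The proof uses a lemma that replaces the estimate for the maximum of Gaussians in [Ind03]. It is a quantitative form of Cramér's tilting argument.

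LEMMA 3.1. *Let $\xi_1,\xi_2,\dots$ be independent. Suppose that each is an independent sum of a nondegenerate centered Gaussian and finitely many multiples of random signs. For $q>4$, let $\Gamma(x)=q^{-1}\ln E\exp(\sum\xi_ix_i)$. Let $A$ have $m$ independent rows distributed as $(\xi_i/q)_i$. Then for every $x\ne0$ and $\epsilon>0$:*

- $\Pr[\,|Ax|_\infty>(1+\epsilon)\|x\|_\Gamma\,]\le2me^{-(1+\epsilon)q}$
- $\Pr[\,|Ax|_\infty<(1-2/\sqrt q)\|x\|_\Gamma\,]\le\exp\big(-\tfrac m2e^{-q-2\sqrt q}\big)$

*Proof.* Let $g(\theta)=\Gamma(\theta x)$. On $[0,\infty)$ the function $g''$ is nonincreasing and bounded below by a positive constant. Hence $(1+g(\theta))/\theta$ attains its minimum. At the minimizer $\theta$,
$$\theta g'(\theta)=1+g(\theta)=\theta\|x\|_\Gamma,\qquad 1=\int_0^\theta tg''(t)\,dt\ge\theta^2g''(\theta)/2 .$$
Write $g=g(\theta)$ and $W=\theta\sum\xi_ix_i$. A coordinate of $Ax/\|x\|_\Gamma$ is distributed as $W/(q(1+g))$.

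Since $Ee^W=e^{qg}$, Markov's inequality gives $\Pr[W>(1+\epsilon)q(1+g)]\le e^{-(1+\epsilon)q}$. Symmetry and the union bound prove the first statement.

For the second, consider the probability measure with density $e^{W-qg}$. Under it, $W$ has mean $q(1+g)$ and variance $q\theta^2g''(\theta)\le2q$. So the event $|W-q(1+g)|\le2\sqrt q$ has probability at least $1/2$. The density is at most $e^{q+2\sqrt q}$ on this event, so its original probability is at least $\frac12e^{-q-2\sqrt q}$. If the event occurs for any of the $m$ rows, then $|Ax|_\infty\ge(1-2/\sqrt q)\|x\|_\Gamma$. ∎

*Proof* **(of the Theorem).** We begin with part 1. Let $x=(e_1+\dots+e_d)/\sqrt d$. The norm is invariant under permutations and sign changes, so the parallelogram identity gives $c_2(X_d)\ge\|x\|/\|e_1\|$.

Put $j=\lfloor\log_4d\rfloor$. For $\theta\le1$, inequality (1) gives $\Lambda(\theta x)\ge w(j)\theta^2/3$. For $\theta\ge1$, convexity gives $\Lambda(\theta x)/\theta\ge\Lambda(x)\ge w(j)/3$. In both cases $(1+\Lambda(\theta x))/\theta\ge\sqrt{w(j)}/3$. Since $\ell(j)\ge\log^* d-O(1)$, part 1 follows.

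For part 2, fix $D_1\in(D_0,D)$ and $\epsilon\in(0,1/10)$ with
$$\frac{(1+\epsilon)(1+3\epsilon)}{(1-\epsilon)(1-3\epsilon)}D_1\le D .$$
It suffices to construct a linear $(D,e^n,n)$-embedding with $m=n^{O(1/\epsilon)}$ for all sufficiently large integers $n$. Set
$$q=\frac4\epsilon\ln n,\qquad m=\lceil4ne^{q+2\sqrt q}\rceil,\qquad a=\Big\lfloor\frac{\log_2\ln n}6\Big\rfloor,\qquad J=n^{10}.$$
Then $4^{2a}=o(q)$. Also $\ln\ln J=\Theta(a)$, so $\ell(J)=2+\ell(\ln\ln J)=2+\ell(a)+o(1)$. Consequently
$$w(J)/w(a)\to D_0^2\quad\text{as }n\to\infty.\tag{2}$$

**Middle levels.** Move the total weight $w(J)-w(2a)$ of the levels $2a<j\le J$ to level $2a$. Then, for $1\le j\le2a$, round the weight of level $j$ up to an integer multiple $\tilde b_j$ of $4^j/q$. This gives a function $\tilde M=P+H$, where
$$P=h_0+\sum_{j=1}^{2a}\tilde b_jh_j,\qquad H=\sum_{j>J}b_jh_j .$$
We claim that for large $n$ and all $u\ge0$,
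$$M(u)\le\tilde M(u)\le M(D_1u).\tag{3}$$
The left inequality holds because $h_j$ is nonincreasing in $j$. For the right one, the rounding adds at most $\sum_{j\le2a}(4^j/q)u^2/2=o(1)u^2$. So
$$\tilde M(u)-M(u)\le o(1)u^2+(w(J)-w(a))\,h_{2a}(u).$$
On the other hand, because $h_j'$ is nonincreasing in $j$,
$$M(D_1u)-M(u)\ge(D_1^2-1)u^2/2+(w(a)-1)\big(h_a(D_1u)-h_a(u)\big).$$
Fix $\gamma$ with $D_0^2-1<\gamma<D_1^2-1$. By (2), $w(J)-w(a)\le\gamma(w(a)-1)$ for large $n$. It remains to show that $h_a(D_1u)-h_a(u)\ge\gamma h_{2a}(u)$.

By (1), there is a constant $v_0>0$ such that $h(D_1v)-h(v)\ge\gamma v^2/2$ for $0\le v\le v_0$. For $v\ge v_0$ the same difference is at least $(D_1-1)v\tanh v_0$, which exceeds $\gamma2^{-a}v$ for large $n$. Substituting $v=2^au$ gives
$$h_a(D_1u)-h_a(u)\ge\gamma\min(u^2/2,\,4^{-a}u)\ge\gamma h_{2a}(u).$$
This proves (3). With $\tilde\Lambda(x)=\sum\tilde M(x_i)$, we get
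$$\|x\|\le\|x\|_{\tilde\Lambda}\le D_1\|x\|.\tag{4}$$

**High levels.** We replace $H$ by a random quadratic form. For $j>J$, let $\eta_{ij}$ be independent Bernoulli variables with mean $n^2b_j4^{-j}$. Put
$$\sigma_i^2=n^{-2}\sum_{j>J}4^j\eta_{ij},\qquad Q(x)=\frac12\sum_i\sigma_i^2x_i^2,\qquad\Gamma(x)=\sum_iP(x_i)+Q(x).$$
All $\sigma_i$ are finite almost surely, by the Borel–Cantelli lemma. We claim that for every $x$ with $\|x\|_{\tilde\Lambda}=1$,
$$\Pr[\,\|x\|_\Gamma<1-3\epsilon\,]\le e^{-2n},\qquad\Pr[\,\|x\|_\Gamma>1+3\epsilon\,]=O(n^{-3}).\tag{5}$$

The infimum defining $\|x\|_{\tilde\Lambda}$ is attained at some $\theta\ge1$. By convexity $\tilde\Lambda(x)\le1$, and so $|x|_2^2\le2$. Let $b^*=\sup_{j>J}b_j=O(n^{-5})$. Call a pair $(i,j)$ with $x_i\ne0$ and $j>J$ *light* if $2^j|x_i|\le1$, and *heavy* otherwise. Put $\mu=\frac12\sum_{\rm light}b_jx_i^2$.

By (1), we have $|h_j(\theta x_i)-\theta^2x_i^2/2|\le4^j\theta^4x_i^4/12$, which we use for light pairs. For heavy pairs we use $h_j(\theta x_i)\le2^{-j}\theta|x_i|$. Summing the two geometric series over $j$ gives, for $\theta\ge1$,
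$$\Big|\sum_iH(\theta x_i)-\theta^2\mu\Big|\le3b^*\theta^4|x|_2^2\le6b^*\theta^4.\tag{6}$$
In particular, $\mu\le2$.

The light pairs contribute to $Q(x)$ a sum of independent terms in $[0,n^{-2}]$ with total mean $\mu$. By Bernstein's inequality, this sum is within $\epsilon^2$ of $\mu$ except with probability $2\exp(-\Omega(\epsilon^4n^2))\le e^{-2n}$. The contribution of the heavy pairs is nonnegative. It is nonzero with probability at most
$$n^2b^*\sum_{\rm heavy}4^{-j}\le\tfrac43n^2b^*|x|_2^2=O(n^{-3}).$$
So $Q(x)\ge\mu-\epsilon^2$ except with probability $e^{-2n}$, and $Q(x)\le\mu+\epsilon^2$ except with probability $O(n^{-3})$.

Let $\phi(\theta)=(1+\Gamma(\theta x))/\theta$ and $\tilde\phi(\theta)=(1+\tilde\Lambda(\theta x))/\theta$. By (6), on the interval $[1,1/\epsilon]$ the lower bound on $Q(x)$ gives $\phi\ge\tilde\phi-2\epsilon$, and the upper bound gives $\phi\le\tilde\phi+2\epsilon$. Outside this interval, we have $\phi(\theta)\ge1$ for $\theta\le1$, and convexity gives $\phi(\theta)\ge\phi(1/\epsilon)-\epsilon$ for $\theta\ge1/\epsilon$. The same holds for $\tilde\phi$, so the minimum of $\tilde\phi$ on $[1,1/\epsilon]$ lies in $[1,1+\epsilon]$. Hence the lower bound on $Q(x)$ implies $\inf\phi\ge1-3\epsilon$, and the upper bound implies $\inf\phi\le1+3\epsilon$. This proves (5).

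**The matrix.** Condition on the $\sigma_i$. Let $\xi_i$ be a centered Gaussian of variance $q(1+\sigma_i^2)$ plus, for each $1\le j\le2a$, the sum of $q\tilde b_j4^{-j}$ variables uniform in $\{\pm2^j\}$, all independent. Then
$$q^{-1}\ln E\exp\Big(\sum\xi_ix_i\Big)=\Gamma(x).$$
Take $A$ from Lemma 3.1. For large $n$ we have $2/\sqrt q\le\epsilon$, and the two probabilities in the lemma are at most $1/(2n)$ and $e^{-2n}$. Together with (4) and (5), this gives:

- $|Ax|_\infty\ge(1-\epsilon)(1-3\epsilon)\|x\|$, except with probability $2e^{-2n}\le e^{-n}$
- $|Ax|_\infty\le(1+\epsilon)(1+3\epsilon)D_1\|x\|$, except with probability $1/n$

Dividing $A$ by $(1-\epsilon)(1-3\epsilon)$ completes the proof. ∎

**Application to products.** As in [Ind03], the theorem extends to the product of $k$ copies of $X$ under the maximum norm. Concatenating $k$ embeddings with parameters $(D,N_1,kN_2)$ gives a $(D,N_1,N_2)$-embedding of the product, with dimension $(k+N_2+\ln N_1)^{O(1)}$.

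## 4 Distance to Euclidean space

In this section $X$ is any $D$-embeddable space with exponent $K$, and we show that its $d$-dimensional subspaces satisfy $c_2(F)=O(D^{(\log^* d)/2})$. We write $|\cdot|$ for $|\cdot|_\infty$.

We first attach a length function to a $(D,1/\delta,1/\delta)$-embedding $f:X\to l_\infty^m$. Define the truncated increment
$$\Delta(x,v)=\begin{cases}f(x+v)-f(x)&\text{if }|f(x+v)-f(x)|\le D\|v\|,\\0&\text{otherwise.}\end{cases}$$
Like every abelian group, $X$ has an *invariant mean*. This is a positive, translation-invariant linear functional on all bounded functions on $X$, taking the constant 1 to 1. We write $\mathbf E$ for expectation over $f$ followed by this mean over $x$. Put
$$\rho(v)=\mathbf E|\Delta(x,v)|,\qquad\text{so that}\qquad(1-2\delta)\|v\|\le\rho(v)\le D\|v\|.$$
All other averages combined with $\mathbf E$ below are finite, so they commute with it.

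CLAIM 2. *Let $y_1,\dots,y_s\in X$ have norm at most $B$, where $s\ge2$ and $\delta\le s^{-7}$. Put $\lambda=s^5$ and $v(k)=\sum k_iy_i$. There are random $m\times s$ matrices $A_x$, $x\in X$, with entries bounded by $DB$, such that for all $k\in\{-1,0,1\}^s$,*
$$\rho(\lambda v(k))/\lambda-O(DB/s)\le\mathbf E|A_xk|\le\rho(v(k))+O(DB/s).$$

Next, let $Y$ be a symmetric, finitely supported random vector in the unit ball of $X$. Let $S_t=(Y_1+\dots+Y_t)/\sqrt t$, where the $Y_i$ are independent copies of $Y$. Let $\tau(T)$ be the supremum of $E\|S_t\|$ over all such $Y$ and all powers of two $t\le T$. Note that $1\le\tau(T)\le\sqrt T$. For a fixed $Y$, put
$$u(t)=\inf_{a>0}\frac{E\rho(aS_t)}a,\qquad\text{so that}\qquad(1-2\delta)E\|S_t\|\le u(t)\le D\,E\|S_t\|.\tag{7}$$

CLAIM 3. *If $r\le t$ are powers of two and $\delta\le(2r)^{-7}$, then*
$$u(2t)\le u(t)+O\big(D\,\tau(t)L^2r^{-1/7}\big).$$

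CLAIM 4. *Every finite-dimensional $F\subseteq X$ satisfies $T_2(F)=O(\tau(2d^{12}))$, where $d=\dim F$. Moreover, $C_2(F)$ is bounded in terms of $D$ and the dimension of a $(D,10,10)$-embedding of $X$.*

The constants in the $O(\cdot)$ terms of these claims are absolute. We first derive the bound from the claims, allowing constants to depend on $D$ and $K$.

Let $T$ be large and $y=\ln\ln T$. Let $R$ be the least power of two that is at least $(\ln T)^{14}$, and take an embedding with $\delta=(2R)^{-7}$. Its dimension is at most $(2/\delta)^K$, so $L=O(y)$. Let $t_0$ be the largest power of two that is at most $y^{21}$.

Apply Claim 3 to $t=t_0,2t_0,4t_0,\dots$ below $T$, with $r=\min(t,R)$. The sum of $r^{-1/7}$ over these steps is at most
$$O(t_0^{-1/7})+R^{-1/7}\log_2T=O(y^{-3}).$$
So the total error is $O(\tau(T)/y)$. Using (7) and taking the supremum over $Y$ and $t$, we get $(1-2\delta)\tau(T)\le D\tau(y^{21})+O(\tau(T)/y)$. Hence, for $T$ above some constant,
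$$\tau(T)\le\Big(1+\frac{O(1)}{\ln\ln T}\Big)\,D\,\tau\big((\ln\ln T)^{21}\big).\tag{8}$$

Iterate (8) along $T_0=T$, $T_{i+1}=(\ln\ln T_i)^{21}$, until $T_i$ falls below a large constant. The numbers $z_i=T_i^{1/21}/2$ satisfy
$$z_{i+1}=\tfrac12\big(\ln21+\ln\ln(2z_i)\big)\le\ln\ln z_i ,$$
so there are at most $\frac12\log^*T+1$ steps. The quantity $\ln\ln T_i$ at least halves in each step, so the product of the factors $1+O(1)/\ln\ln T_i$ is bounded. Therefore
$$\tau(T)=O\big(D^{(\log^*T)/2}\big).$$
Since $\log^*(2d^{12})\le\log^* d+O(1)$, Claim 4 and Kwapień's theorem give the desired bound on $c_2(F)$.

It remains to prove the three claims.

*Proof* **(of Claim 2).** Consider a path $x_1=x$, $x_{l+1}=x_l+v_l$, with $n$ steps and total displacement $v$. The identity $\Delta(x,v)=\sum_l\Delta(x_l,v_l)$ holds unless $f$ expands one of $n+1$ pairs by more than $D$. The two sides always differ by at most $2D\sum\|v_l\|$. Thus
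$$E\Big|\Delta(x,v)-\sum_l\Delta(x_l,v_l)\Big|\le2(n+1)\delta D\sum_l\|v_l\|.\tag{9}$$
Let $z=v(\zeta)$, where $\zeta$ is uniform in $\{1,\dots,s^3\}^s$. Then $\|z\|\le s^4B$. Put $\bar\Delta(x,v)=E_z\Delta(x+z,v)$, and let the $i$-th column of $A_x$ be $\bar\Delta(x,y_i)$.

Fix $k$ and let $v=v(k)$. Write $v$ as a sum of at most $s$ steps $v_l=\pm y_i$. Averaging (9) over $z$ shows that
$$E\Big|\bar\Delta(x,v)-\sum_l\bar\Delta(x_l,v_l)\Big|=O(DBs^{-5}).$$
Shifting $\zeta$ by a vector in $\{-1,0,1\}^s$ changes its distribution by at most $s^{-2}$ in total variation. Also, $\Delta(x',-y_i)=-\Delta(x'-y_i,y_i)$ for every $x'$. Hence $\bar\Delta(x_l,\pm y_i)$ is within $2DBs^{-2}$ of $\pm\bar\Delta(x,y_i)$. Summing over the steps,
$$E|\bar\Delta(x,v)-A_xk|=O(DB/s).\tag{10}$$
Convexity and translation invariance give $\mathbf E|\bar\Delta(x,v)|\le\rho(v)$. With (10), this proves the upper bound.

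For the lower bound, go from $x$ to $x+\lambda v$ by one step $z$, then $\lambda$ steps $v$, then one step $-z$. The total length is at most $3s^6B$, so the right side of (9) is $O(DBs^4)$. The first and last increments have norm at most $DBs^4$. Averaging over $z$ gives
$$E\Big|\Delta(x,\lambda v)-\sum_{l=0}^{\lambda-1}\bar\Delta(x+lv,v)\Big|=O(DBs^4).$$
By translation invariance, $\rho(\lambda v)\le\lambda\,\mathbf E|\bar\Delta(x,v)|+O(DBs^4)$. Divide by $\lambda$ and use (10). ∎

*Proof* **(of Claim 3).** Fix $a>0$ and put $s=2r$. Let $y_1,\dots,y_s$ be independent copies of $(a/\sqrt r)S_{t/r}$, and let $B=\max\|y_i\|$. By the bounded differences inequality, $\|S_{t/r}\|$ is subgaussian around its mean with an absolute constant. Therefore
$$EB=O\big(a\,\tau(t)\sqrt{\ln(2r)/r}\big).$$

Let $k$ be uniform in $\{-1,1\}^s$. To define $k'$, split the coordinates into $r$ pairs. Independently in each pair, put a random sign in a uniformly chosen coordinate and 0 in the other. Then $v(k)$ is distributed as $\sqrt2\,aS_{2t}$, and $v(k')$ as $aS_t$. Both $k/\sqrt2$ and $k'$ have covariance $I/2$.

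Condition on the $y_i$ and take the matrices of Claim 2. Two applications of Claim 1 give, for every realization of $A_x$,
$$E_k|A_xk|/\sqrt2\le E_{k'}|A_xk'|+O(DBr^{1/3}L^2).$$
Apply $\mathbf E$, and use the lower bound of Claim 2 on the left and its upper bound on the right. Then average over the $y_i$ and divide by $a$. We obtain
$$\frac{E\rho(\sqrt2\lambda aS_{2t})}{\sqrt2\lambda a}\le\frac{E\rho(aS_t)}a+O\big(D\tau(t)L^2r^{-1/6}\sqrt{\ln(2r)}\big).$$
The left side is at least $u(2t)$. Take the infimum over $a$. ∎

*Proof* **(of Claim 4).** For the type, let $x_i\in F$ be nonzero with $\sum\|x_i\|^2=1$. Let $Y$ take each of the values $\pm x_i/\|x_i\|$ with probability $\|x_i\|^2/2$. Then $S_t$ has the covariance of $G=\sum g_ix_i$. A $\frac12$-net of the dual unit ball gives a linear map $V:F\to l_\infty^{5^d}$ with $\|x\|/2\le|Vx|\le\|x\|$. Choose a power of two $t\in[d^{12},2d^{12}]$. By Claim 1,
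$$E\|G\|\le2E|VG|\le2E\|S_t\|+O(d^2t^{-1/6})=O(\tau(2d^{12})).$$
The first and second moments of a norm of a Gaussian vector are comparable, so this bounds $T_2(F)$.

For the cotype, take a $(D,10,10)$-embedding $f$ into $l_\infty^{m_0}$. We sketch $x\in F$ as follows. Round $x$ to a fixed countable 1-net of $F$, so that countably many coins suffice, and apply $f$. Find the cell containing the image in a randomly shifted grid of side $W=300Dm_0$. Output a random 7-bit hash of this cell.

If $\|x-y\|\le1$, the sketches differ with probability at most $0.1+3Dm_0/W=0.11$. If $\|x-y\|>W+2$, they agree with probability at most $0.1+2^{-7}$. After constantly many repetitions, [AKR18] applies. So $F$ embeds linearly into $l_p$, $p=3/4$, with distortion $O(Dm_0)$. In $l_p$, Minkowski's inequality with exponent $2/p$ gives
$$E\Big|\sum_ig_ix_i\Big|_p^p=E|g_1|^p\sum_k\Big(\sum_ix_{ik}^2\Big)^{p/2}\ge E|g_1|^p\Big(\sum_i|x_i|_p^2\Big)^{p/2}.$$
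By Jensen's inequality, $C_2(F)=O(Dm_0)$. ∎

This establishes the following theorem.

THEOREM 4.1. *Let $X$ be $D$-embeddable with exponent $K$, by maps that need not be linear. Then every $d$-dimensional subspace $F$ of $X$ satisfies*
$$c_2(F)\le C(D,K)\cdot D^{(\log^* d)/2}.$$

In particular, the space of Theorem 3.1 is $D$-embeddable if and only if $D>D_0$. Note also that the proof used only embeddings with $N_1=N_2$. The optimal base $\sqrt D$ is therefore the same whether the contraction probability is required to be polynomially or exponentially small.

## 5 Additional observations and open problems

For algorithms, it is often acceptable for $m$ to depend polynomially on the source dimension. This does not help for $l_p$ with $p\notin\{2,\infty\}$.

THEOREM 5.1. *Let $1\le p<\infty$, $p\ne2$, and $d\ge2$. Every $(D,d^7,d^7)$-embedding of $l_p^d$ into $l_\infty^m$ has $D=\Omega(d^\kappa/\ln(3m))$. Here $\kappa=1/p-1/2$ for $p<2$, and $\kappa=(p-2)/p^2$ for $p>2$.*

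*Proof.* Claim 2 with $y_i=e_i$ gives matrices with entries bounded by $D$ such that
$$|k|_p/2-O(D/d)\le\mathbf E|A_xk|_\infty\le D|k|_p+O(D/d).$$
Let $\omega$ be the largest Euclidean norm of a row of $A_x$. Let $k$ have independent entries, each a random sign with probability $\pi$ and 0 otherwise. Bernstein's inequality gives $E_k|A_xk|_\infty=O(\omega\sqrt{\pi L}+DL)$.

For $p<2$, take $\pi=1$ and use $\omega\le D\sqrt d$. This gives $d^{1/p}=O(D\sqrt d\,L)$.

For $p>2$, the case $\pi=1$ and Khintchine's inequality give $\mathbf E\omega=O(Dd^{1/p})$. Now take $\pi=d^{-2/p}$. Then $E|k|_p=\Omega((\pi d)^{1/p})=\Omega(d^\kappa)$, while $\mathbf EE_k|A_xk|_\infty=O(DL)$. ∎

For near neighbor search in a single space, a constant expansion probability is enough. For linear maps, even this forces the norm to be almost Euclidean.

THEOREM 5.2. *Suppose that for every $N_1\ge2$ the space $X$ has a linear $(D,N_1,10)$-embedding with $m\le(10+\ln N_1)^K$. Then its $d$-dimensional subspaces satisfy $c_2(F)\le2^{O(\log^* d)}$, with a constant depending on $D$ and $K$.*

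*Proof.* Let $T$ be large, and take the embedding $A$ with $N_1=10\cdot3^T$, so that $L=O(\log T)$. Let $r$ be a power of two in $[L^{12},2L^{12}]$. We show that $\tau(T)=O(D\tau(r))$. Iterating this $O(\log^*T)$ times, and using Claim 4 and Kwapień's theorem, proves the statement.

Fix $y_1,\dots,y_t$ in the unit ball, where $r\le t\le T$. It suffices to bound $E\|\sum\varepsilon_iy_i\|/\sqrt t$ for random signs $\varepsilon_i$. Let $I=\{i:|Ay_i|_\infty\le D\}$. Let $U=r^{-1/2}\sum_{j\le r}\varepsilon_jy_{i_j}$ with independent uniform indices $i_j$, and let $U_I$ be the part of this sum with $i_j\in I$.

Put $b=10D\tau(r)$. Since $E\|U\|\le\tau(r)$, we have $\Pr_{A,U}[|AU|_\infty>b]\le0.2$. Call $A$ *good* if $\Pr_U[|AU|_\infty>b]\le0.4$ and $A$ contracts no combination of the $y_i$ with coefficients in $\{-1,0,1\}$. By Markov's inequality and the union bound, $A$ is good with probability at least $0.4$.

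Fix a good $A$. Since $2U_I-U$ is distributed as $U$, we have $\Pr_U[|AU_I|_\infty>b]\le0.8$. The bounded differences inequality then gives $E|AU_I|_\infty\le b+O(D)$. The vector $AU_I$ has the covariance of $t^{-1/2}\sum_{i\in I}\varepsilon_iAy_i$. By Claim 1 and the absence of contraction,
$$E_\varepsilon\Big\|\sum_{i\in I}\varepsilon_iy_i\Big\|=O(b\sqrt t).$$

Finally, let $p_i=\Pr[A\text{ is good and }i\in I]\ge0.3$. Jensen's inequality gives $E\|\sum p_i\varepsilon_iy_i\|=O(b\sqrt t)$. By the contraction principle, $E\|\sum\varepsilon_iy_i\|=O(b\sqrt t)$. ∎

We leave two questions open. The first is whether Theorem 5.2 holds for nonlinear maps. Claim 2 needs long paths on which no step is expanded, and these may not exist when $N_2$ is constant.

The second concerns embeddings with $m=(d+N_2+\ln N_1)^{O(1)}$. By [Ind03], all subspaces of products of $d^{O(1)}$ Euclidean spaces have such embeddings. Does every $d$-dimensional norm that has them with constant distortion embed into such a product with distortion $\mathrm{polylog}(d)$, or even $2^{O(\log^* d)}$?
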